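\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\Quo}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\kw}[1]{\textbf{#1}}
\newcommand{\Glob}{\mathit{Global}}
\newcommand{\Loc}{\mathit{Local}}
\newcommand{\Log}{\operatorname{Log}}

\begin{document}

\title{Equivalence Is Undecidable in Loop-Free Probabilistic Programs with Nested Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidable Equivalence under Nested Conditioning}
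\institute{}
\maketitle

\begin{abstract}
We study the problem of deciding whether two probabilistic programs with conditioning have the same output distribution. The usual proofs of undecidability use a loop to simulate a machine. We show that conditioning causes undecidability by itself, once it may be applied to a part of a program. Equivalence is $\Pi^0_1$-complete for loop-free programs with polynomial arithmetic, uniform real samples, a one-bit output and a single nested conditioning block. When conditioning is implemented by restarting, the two programs in our hard instances differ only in the line from which they restart. With two levels of nested blocks, equivalence is $\Pi^0_1$-complete even for programs that do no arithmetic and only compare uniform samples. For one-bit outputs both nesting depths are optimal, unless equality of periods in the sense of Kontsevich and Zagier is undecidable. The proof obtains Jacobi's theta function from the division performed by normalization, and uses it to encode Hilbert's tenth problem.
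\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Conditioning and restarting.} A probabilistic program (PP) draws random samples and may condition them on observations. Runs that violate an \texttt{observe} statement are discarded, a \texttt{score} statement reweights runs, and the resulting measure is normalized. If weights are bounded, conditioning can be implemented by sending each rejected run back to the first line. This was shown for \texttt{observe} by Olmedo et al.~\cite{Olmedo}. Chatterjee, Goharshady, Novotn\'y and \v{Z}ikeli\'c~\cite{CGNZ25} extended it to \texttt{score} under the name \emph{weighted restarting}.

\smallskip\noindent
\emph{Nested conditioning.} Often only a part of a program is conditioned, while the values sampled earlier are held fixed. This happens whenever a program calls a rejection sampler on a random argument. It also underlies nested queries in languages such as Church~\cite{Church,Rainforth}, models of agents who reason about each other~\cite{SG}, and cuts in Bayesian models~\cite{Plummer}. Operationally the change is small: a rejected run returns to the beginning of the conditioned block instead of the beginning of the program.

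\smallskip\noindent
\emph{Equivalence of PPs.} Two PPs are equivalent if their output distributions coincide. This is the correctness criterion for samplers and for compiler optimizations. The methods of~\cite{CGNZ24,CGNZ25} refute equivalence by searching for polynomial certificates, and~\cite{CGNZ25} points to undecidability as the reason for not seeking a decision procedure. That undecidability is inherited from deterministic programs with loops. It says nothing about programs that draw a fixed number of samples and condition on them, which are typical in statistical inference. Such programs, nested or not, have a memoryless implementation: a restart erases the failed attempt, and attempts are not counted. With uniform samples and polynomial arithmetic, their almost-sure termination is decidable (Theorem~\ref{thm:upper}). It is natural to hope that equivalence is decidable too.

\smallskip\noindent
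\textbf{Our contributions.} We show that it is not. All our results concern loop-free PPs with rational constants, polynomial arithmetic, uniform samples from $[0,1]$, no inputs and one output bit. The \emph{depth} of a PP is the nesting depth of its conditioning blocks. Thus depth~$0$ means that only the program as a whole is conditioned, as in~\cite{CGNZ25}.
\begin{enumerate}
\item \emph{Undecidability with one block.} Equivalence is $\Pi^0_1$-complete at depth~$1$ (Theorem~\ref{thm:main}). The two programs in a hard instance have the same code and differ only in the target of their single restart. The number of samples and the weight function are fixed, and the restart probability can be made smaller than any given $\varepsilon>0$.
\item \emph{Undecidability without arithmetic.} At depth~$2$, it is $\Pi^0_1$-complete to decide whether a program returns a fair coin, even if its only operation on real numbers is to compare two samples (Theorem~\ref{thm:comparison}).
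\item \emph{Optimality of the depths.} With one level fewer, both problems reduce to equality of periods (Theorem~\ref{thm:upper}). Finding an algorithm for the latter is an open problem of Kontsevich and Zagier~\cite{KZ}.
\end{enumerate}
It follows that equivalence of these programs has no sound and complete effective proof system. Nor is there a computable bound on the certificate degree that would make the refutation algorithm of~\cite{CGNZ25} complete for them (Corollary~\ref{cor:main}).

The proof has to find the integers in programs that cannot count. We find them in the exponents of a power series. Normalization divides one parametric integral by another. A classical quotient of this kind is the ratio $K'/K$ of two elliptic integrals. It determines $q=e^{-\pi K'/K}$, and Jacobi's formulas express the series $\sum_n(-z)^nq^{n^2}$ through further elliptic integrals. Averaging over the samples drawn \emph{before} the block lets us extract the coefficients of this series, and hence the relation $m=n^2$. Together with linear equations, this relation encodes every Diophantine equation.

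\smallskip\noindent
\emph{Related work.} Hardness results for PPs, such as~\cite{KKM,MMK}, typically use loops that carry information from one iteration to the next. The non-computability of conditioning~\cite{AFR} concerns observations of probability zero, in models that simulate Turing machines. Our observations have positive probability, and our output probabilities are computable reals. Generating functions decide equivalence for certain classes of discrete PPs~\cite{CKKW,KBCHK}; see also~\cite{MYC}. Cylindrical algebraic decomposition is used in~\cite{DBO} to evaluate small PPs without conditioning. The semantics of nested normalization is studied in~\cite{SYWHK}, and reasoning principles for equivalence in its presence in~\cite{ZA}. Loop-free Beta--Bernoulli programs without conditioning have a complete equational theory~\cite{BetaB}, and the programs of Theorem~\ref{thm:comparison} need only the same primitives together with nested conditioning. We know of no earlier undecidability result for equivalence in the classes considered here.

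Several ingredients of our proof are classical. Counting solutions of quadratic equations by integrating theta series is the starting point of the circle method~\cite{Vaughan}. Scarpellini~\cite{Scarpellini} encoded undecidable sets in Fourier coefficients. Hilbert's tenth problem~\cite{Mat} and its exponential variant have been transferred to analysis through the unrestricted sine function~\cite{Richardson} and through differential equations~\cite{DL}, neither of which our programs have. To remove arithmetic we use the Bernoulli factory of Mossel and Peres~\cite{MP}. Integration by sampling a random bias appears in~\cite{FPS}. The main new step is Theorem~\ref{thm:kernel}, which obtains squaring from one division of integrals of rational functions over a cube.

\section{Preliminaries}\label{sec:prelims}

We write $I=[0,1]$ and $\Nset=\{0,1,\dots\}$. Vectors are set in boldface, and $[\phi]$ is $1$ if $\phi$ holds and $0$ otherwise. An integral without limits is over a unit cube. We use Tarski's theorem~\cite{Tarski} that the real field has effective quantifier elimination.

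\smallskip\noindent\emph{Syntax.} Statements are given by the grammar
\begin{align*}
S::={}&\kw{skip}\mid v:=e\mid v:=\kw{sample}(I)\mid S;S\mid\kw{if }\phi\kw{ then }S\kw{ else }S\\
&\mid\kw{observe}(\phi)\mid\kw{infer}\,\{S\}.
\end{align*}
Variables are real-valued, $e$ is a polynomial over $\Qset$, and $\phi$ is a Boolean combination of polynomial inequalities over $\Qset$. Sampling is uniform. A \emph{program} has the form $S;\kw{return}(\phi)$. It starts with all variables equal to $0$ and outputs the truth value of $\phi$. Its \emph{depth} is the largest number of \kw{infer} blocks nested in one another. A \emph{comparison program} has no assignments $v:=e$, and all its atomic predicates have the form $u<v$ for variables $u,v$.

A \emph{regular function} on $I^d$ is a quotient of two polynomials over $\Qset$ whose denominator has no zero on $I^d$. A \emph{complex regular function} is defined in the same way over $\Qset(i)$. Let $r=f/g$ be regular, with $g>0$ and $0\le r\le1$. We write $\kw{flip}(r)$ for the predicate $u\cdot g<f$, where $u$ is a fresh variable sampled just before. The statement $\kw{score}(r)$ abbreviates $\kw{observe}(\kw{flip}(r))$.

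\smallskip\noindent\emph{Semantics.} A state is a valuation of the variables or the symbol $\bot$, which every statement leaves unchanged. A statement $S$ assigns to each state $\sigma$ a subprobability measure $\sem{S}(\sigma)$ on states. Assignments, sampling, sequencing and branching have their usual meaning. The statement $\kw{observe}(\phi)$ keeps a valuation that satisfies $\phi$, and gives the zero measure on any other valuation. The measure $\sem{\kw{infer}\{S\}}(\sigma)$ is $\sem{S}(\sigma)$ divided by its total mass. If that mass is zero, it is the point mass at $\bot$.

The whole program is normalized in the same way, as if it were enclosed in one further block that does not count towards the depth. A program $P$ is \emph{well-formed} if $\bot$ then has probability zero. In that case $\Pr(P)$ denotes the probability that $P$ outputs true.

\smallskip\noindent\emph{Restarting.} In the \emph{restarting form} of a program, a failed observation jumps to the beginning of the innermost enclosing block and restores the valuation with which that block was entered. This applies the transformation of~\cite{Olmedo,CGNZ25} to each block. Summing a geometric series for each block, innermost first, shows that the restarting form has the semantics above, with $\bot$ standing for non-termination. So a program is well-formed exactly when its restarting form terminates almost surely.

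\begin{figure}[t]
\centering\small
\begin{tabular}{l@{\qquad}l@{\qquad}l}
$\Glob(w,p)$ & $\Loc(w,p)$ & Restarting form\\[2pt]\hline\\[-7pt]
$\bx:=\kw{sample}(I^d)$ & $\bx:=\kw{sample}(I^d)$ & $\ell_1$: $\bx:=\kw{sample}(I^d)$\\
$\by:=\kw{sample}(I^{d'})$ & $\kw{infer}\,\{\,\by:=\kw{sample}(I^{d'})$ & $\ell_2$: $\by:=\kw{sample}(I^{d'})$\\
$\kw{score}(w)$ & $\phantom{\kw{infer}\,\{\,}\kw{score}(w)\,\}$ & $\ell_3$: $\kw{if }\neg\kw{flip}(w)$: $\kw{go-to }\ell$\\
$\kw{return}(\kw{flip}(p))$ & $\kw{return}(\kw{flip}(p))$ & $\ell_4$: $\kw{return}(\kw{flip}(p))$
\end{tabular}
\caption{Running example, for regular functions $w(\bx,\by)\in(0,1]$ and $p(\bx,\by)\in[0,1]$. The restart target is $\ell=\ell_1$ for $\Glob$ and $\ell=\ell_2$ for $\Loc$.}
\label{fig:running}
\end{figure}

\begin{example}[Running example]
The programs $\Glob(w,p)$ and $\Loc(w,p)$ in Fig.~\ref{fig:running} are well-formed and have depths $0$ and $1$. The second results from the first by moving the sampling of $\bx$ out of the restart loop. We have
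\begin{equation}\label{eq:two}
\Pr(\Glob(w,p))=\frac{\iint wp\,d\by\,d\bx}{\iint w\,d\by\,d\bx},\qquad
\Pr(\Loc(w,p))=\int\frac{\int wp\,d\by}{\int w\,d\by}\,d\bx .
\end{equation}
For $w=(1+xy)/2$ and $p=y$, these are $8/15\approx0.5333$ and $(2-\ln\frac32)/3\approx0.5315$. In this instance the optimization is incorrect.
\end{example}

\section{Equivalence Problem}\label{sec:problem}

\noindent\textbf{Problem.} Given two well-formed programs $P^1$ and $P^2$, decide whether they are \emph{equivalent}, that is, whether $\Pr(P^1)=\Pr(P^2)$.

\smallskip
We first record what can be done algorithmically. A problem is in $\Pi^0_1$ if its negative instances are recursively enumerable. A real \emph{period} is an absolutely convergent integral of a rational function over $\Qset$, taken over a domain given by polynomial inequalities over $\Qset$. Sums and products of periods are periods, effectively. \emph{Equality of periods} is the problem of deciding whether two such integrals have the same value~\cite[Problem~1]{KZ}. It is open. Kontsevich and Zagier conjecture that every such equality follows from a few elementary rules of integral calculus.

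\begin{theorem}[Upper bounds, proof in Appendix~\ref{app:upper}]\label{thm:upper}
\begin{enumerate}
\item[(i)] It is decidable whether a program is well-formed, and whether a well-formed program $P$ has $\Pr(P)=0$.
\item[(ii)] For well-formed $P$, the number $\Pr(P)$ can be computed to any given precision. Hence equivalence is in $\Pi^0_1$.
\item[(iii)] For programs of depth $0$, and for comparison programs of depth at most $1$, equivalence reduces to equality of periods.
\end{enumerate}
\end{theorem}

By~(i), undecidability cannot be shown by making an event possible exactly when a machine halts. It has to come from an exact cancellation between probabilities.

\section{Encoding Diophantine Equations by Normalization}\label{sec:encoding}

In this section we show that it is undecidable whether an integral shaped like the second one in~\eqref{eq:two} vanishes. We allow complex and signed integrands here, and return to probabilities in Section~\ref{sec:undec}.

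\subsection{Period Functions and Their Quotients}

\begin{definition}
A \emph{period function} on $I^d$ is a function $\bx\mapsto\int R(\bx,\by)\,d\by$, where $R$ is complex regular on $I^{d+d'}$ for some $d'$. We write $\Per$ for the class of period functions, $\Per_\pi$ for the class of functions $\pi^{-j}f$ with $j\in\Nset$ and $f\in\Per$, and $\Quo$ for the class of quotients $f/g$ where $f,g\in\Per$ and $g$ has no zero on the cube.
\end{definition}

A function of some variables is also regarded as a function of any larger set of variables. To integrate over circles we use the complex regular function
\[
\gamma(t)=\Big(\frac{1+it}{1-it}\Big)^4=e^{8i\arctan t},\qquad t\in I,
\]
which runs once counterclockwise around the unit circle. The angle $\psi=4\arctan t$ runs over $[0,\pi]$, and both $d\psi/dt=4/(1+t^2)$ and $\sin^2\psi=(2-\gamma(t)-\gamma(t)^{-1})/4$ are regular in $t$. Square roots and $\Log$ denote principal branches.

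\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] $\Per$ and $\Per_\pi$ are closed under sums, products, complex conjugation, partial derivatives, and integration in a variable $x_j$ over $[0,1]$ or over $[0,x_j]$.
\item[(b)] $\Quo$ contains $\Per_\pi$. It is closed under sums, products, partial derivatives, and division by members that have no zero.
\item[(c)] If $u$ is complex regular and $|u|<1$ on the cube, then $\Log(1+u)\in\Per$ and $(1-u)^{\pm1/2}\in\Per_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For sums and products in $\Per$, use disjoint integration variables. Conjugation and differentiation pass under the integral and preserve regularity. Integration over $[0,1]$ is Fubini's theorem, and $\int_0^{x}f(t)\,dt=\int_0^1xf(xv)\,dv$. Since $\pi=\int_0^1 4\,dt/(1+t^2)$ lies in $\Per$, these properties extend to $\Per_\pi$, and $\Per_\pi\subseteq\Quo$. The rest of~(b) follows from the rules for fractions. For~(c), expansion in powers of $u$ gives
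\[
\Log(1+u)=\int_0^1\frac{u\,dv}{1+uv},\qquad
(1-u)^{-1/2}=\frac1\pi\int_0^\pi\frac{d\psi}{1-u\sin^2\psi}.
\]
Substitute $\psi=4\arctan t$, and multiply by $1-u$ to obtain $(1-u)^{1/2}$.\qed
\end{proof}

\subsection{A Kernel for Squaring}

The following theorem is the core of the reduction.

\begin{theorem}[Squaring kernel]\label{thm:kernel}
There are a function $\kappa\in\Quo$ on $I^6$ and complex regular functions $A,B$ on $I^6$ such that, for all $n,m\in\Nset$,
\[
\int\kappa(\bs)\,A(\bs)^n\,B(\bs)^m\,d\bs=[m=n^2].
\]
\end{theorem}

We build $\kappa$ from elliptic integrals. For complex $\lambda$ with $|\lambda|<1$ and for $\varphi\in[0,\pi]$, let $\Delta(\lambda,\varphi)=(1-\lambda\sin^2\varphi)^{1/2}$ and
\begin{align*}
F(\lambda,\varphi)&=\int_0^\varphi\frac{d\psi}{\Delta(\lambda,\psi)},&K(\lambda)&=\tfrac12F(\lambda,\pi),\\
E(\lambda,\varphi)&=\int_0^\varphi\Delta(\lambda,\psi)\,d\psi,&E_0(\lambda)&=\tfrac12E(\lambda,\pi).
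\end{align*}
Where $K(\lambda)\ne0$, define
\begin{align*}
h_1&=\frac4{K(\lambda)}\int_0^1\frac{K(\lambda)-K(\lambda v^2)}{1+v}\,dv,\qquad
h_2=i\Big(\frac{\pi F(\lambda,\varphi)}{K(\lambda)}-2\varphi\Big),\\
h_3&=\frac1{K(\lambda)}\int_0^\varphi\frac{K(\lambda)E(\lambda,\psi)-E_0(\lambda)F(\lambda,\psi)}{\Delta(\lambda,\psi)}\,d\psi,\qquad
h_4=\frac2\pi\sqrt{1-\lambda}\,K(\lambda),
\end{align*}
and put
\[
q=\frac{\lambda}{16}\,e^{h_1},\qquad z=e^{2i\varphi}e^{h_2}.
\]
The next lemma restates classical formulas of Jacobi for small complex $\lambda$.

\begin{lemma}[Proof in Appendix~\ref{app:jacobi}]\label{lem:jacobi}
There is a rational $\lambda_0\in(0,1)$ such that, for $|\lambda|\le\lambda_0$ and $\varphi\in[0,\pi]$, we have $K(\lambda)\neq0$, each of $|h_1|,|h_2|,|h_3|,|h_4-1|$ is at most $1/4$, and
\begin{equation}\label{eq:jacobi}
\theta(z,q):=\sum_{j\in\Zset}(-z)^jq^{j^2}=\sqrt{h_4}\;e^{h_3}.
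\end{equation}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:kernel}]
Put $\varphi=4\arctan s_1$ and $\lambda=\lambda_0\gamma(s_2)$, so that $e^{2i\varphi}=\gamma(s_1)$. All the quantities above become functions of $(s_1,s_2)\in I^2$.

\smallskip\noindent\emph{Step 1: the functions $h_1,\dots,h_4$ lie in $\Quo$.} By Lemma~\ref{lem:closure}(c), the class $\Per_\pi$ contains $\sqrt{1-\lambda}$ and $\Delta(\lambda,\varphi)^{\pm1}$. It also contains $\Delta(\lambda v^2,\varphi)^{-1}$, as a function of $(s_1,s_2,v)$. The substitution $\psi=4\arctan t$ turns integration over $[0,\varphi]$ or $[0,\pi]$ into integration over $[0,s_1]$ or $[0,1]$, with a regular Jacobian. Hence Lemma~\ref{lem:closure}(a) shows that $\Per_\pi$ contains $\varphi$, $F$, $E$, $E_0$, $K(\lambda)$ and $K(\lambda v^2)$. Applying it again, $\Per_\pi$ contains $K(\lambda)h_1$, $K(\lambda)h_2$, $K(\lambda)h_3$ and $h_4$. As $K(\lambda)$ has no zero, $h_1,\dots,h_4\in\Quo$.

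\smallskip\noindent\emph{Step 2: extracting a coefficient.} The function $h_2$ vanishes at $\varphi=0$ and at $\varphi=\pi$. So, for fixed $s_2$, the curve $s_1\mapsto z$ is closed and winds once around $0$. The function $q$ depends only on $s_2$, and $h_1$ takes the same value at $s_2=0$ and $s_2=1$. So $s_2\mapsto q$ is also closed and winds once around $0$. Therefore, for $j\in\Zset$,
\[
\frac1{2\pi i}\int_0^1z^j\,\frac{\partial_{s_1}z}{z}\,ds_1=[j=0]=\frac1{2\pi i}\int_0^1q^j\,\frac{\partial_{s_2}q}{q}\,ds_2 .
\]
The product of the two logarithmic derivatives, normalized as
\[
\Omega=\frac1{(2\pi i)^2}\Big(\frac{\gamma'(s_1)}{\gamma(s_1)}+\partial_{s_1}h_2\Big)\Big(\frac{\gamma'(s_2)}{\gamma(s_2)}+\partial_{s_2}h_1\Big),
\]
lies in $\Quo$. The series in~\eqref{eq:jacobi} converges uniformly on $I^2$, because $|q|<1/2$ and $|z|^{\pm1}\le e^{1/4}$. Integrating it termwise, first in $s_1$ and then in $s_2$, gives
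\begin{equation}\label{eq:coef}
\iint\Omega\,\sqrt{h_4}\,e^{h_3}\,(-z)^{-n}q^{-m}\,ds_1\,ds_2=[m=n^2].
\end{equation}

\noindent\emph{Step 3: removing the exponentials and the square root.} Let $\mathbb{D}$ be the disc $|\zeta-1|\le1/2$, with boundary curve $\omega(t)=1+\gamma(t)/2$. If $|h|\le1/4$, then $|e^h-1|<1/2$. Hence the only zero of $\Log\zeta-h$ in $\mathbb{D}$ is the interior point $e^h$, and $1/(\zeta(\Log\zeta-h))$ has a simple pole there with residue $1$. Put
\[
\Lambda(h,t)=\frac{\omega'(t)}{2\pi i\,\omega(t)\,(\Log\omega(t)-h)},\qquad
\Lambda^*(h,t)=\frac{\omega(t)^2\,\omega'(t)}{\pi i\,(\omega(t)^2-h)}.
\]
Since $0\notin\mathbb{D}$, the residue theorem gives
\[
\int_0^1\Lambda(h,t)\,\omega(t)^j\,dt=e^{jh}\qquad(j\in\Zset,\ |h|\le1/4).
\]
Similarly, the only zero of $\zeta^2-h_4$ in $\mathbb{D}$ is the interior point $\sqrt{h_4}$, and so $\int_0^1\Lambda^*(h_4,t)\,dt=\sqrt{h_4}$. Now define
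\begin{gather*}
\kappa=\Omega\cdot\Lambda(h_1,s_3)\cdot\Lambda(h_2,s_4)\cdot\Lambda(h_3,s_5)\,\omega(s_5)\cdot\Lambda^*(h_4,s_6),\\
A=\frac{-1}{\gamma(s_1)\,\omega(s_4)},\qquad B=\frac{16}{\lambda_0\,\gamma(s_2)\,\omega(s_3)}.
\end{gather*}
No denominator vanishes on $I^6$, and $\Log\omega\in\Per$ by Lemma~\ref{lem:closure}(c). Thus $\kappa\in\Quo$, and $A,B$ are complex regular. In $\int\kappa A^nB^m\,d\bs$, the integrations over $s_3,s_4,s_5,s_6$ produce the factors $e^{-mh_1}$, $e^{-nh_2}$, $e^{h_3}$ and $\sqrt{h_4}$, respectively. What remains is the left side of~\eqref{eq:coef}.\qed
\end{proof}

\subsection{From Squaring to the Halting Problem}

Fix a many-one complete recursively enumerable set $H\subseteq\Nset$, such as the halting set.

\begin{theorem}\label{thm:integral}
There are $d,d'\in\Nset$, a regular function $R$ on $I^{d+d'}$ and a computable sequence $(R_a)_{a\in\Nset}$ of regular functions on $I^{d+d'}$ with the following properties. The function $D(\bx)=\int R(\bx,\by)\,d\by$ is positive on $I^d$, and
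\[
S_a=\int\frac{\int R_a(\bx,\by)\,d\by}{D(\bx)}\,d\bx
\]
is positive if $a\in H$ and zero if $a\notin H$.
\end{theorem}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, there is a fixed polynomial equation over $\Zset$, with a parameter $a$, that has a solution in natural numbers exactly when $a\in H$. Move its negative terms to the other side and introduce an unknown for each subexpression. This gives a system of equations of the forms $u=a$, $u=\text{const}$, $u+v=u'$ and $uv=u'$ over $\Nset$. Replace each equation $uv=u'$ by $v'=u+v$ and $2u'=v'^2-u^2-v^2$, where $v'$ is a new unknown. The system now reads
\begin{equation}\label{eq:system}
C\bn+C'\bmm=\bc_a,\qquad m_j=n_j^2\quad(1\le j\le k),\qquad\bn,\bmm\in\Nset^k,
\end{equation}
where $C,C'\in\Zset^{l\times k}$ are fixed and $\bc_a\in\Zset^l$ is computable from $a$.

For $\bc\in\Zset^l$ and $\bt\in I^l$, put $\chi_{\bc}(\bt)=\prod_j\gamma(t_j)^{c_j}$ and $\nu(\bt)=\prod_j4/(\pi(1+t_j^2))$. Each factor of $\nu$ equals $\gamma'(t_j)/(2\pi i\gamma(t_j))$, so $\int\chi_{\bc}\,\nu\,d\bt=[\bc=\mathbf 0]$. Take $\kappa,A,B$ from Theorem~\ref{thm:kernel}, and fix a rational $\rho\in(0,1)$ with $\rho|A|\le1/2$ and $\rho|B|\le1/2$ on $I^6$. Let $C_j$ and $C'_j$ be the $j$-th columns of $C$ and $C'$. With $d=6k+l$ and $\bx=(\bs^1,\dots,\bs^k,\bt)\in I^d$, define
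\[
G(\bx)=\nu(\bt)\prod_{j=1}^k\frac{\kappa(\bs^j)}{\big(1-\rho A(\bs^j)\chi_{C_j}(\bt)\big)\big(1-\rho B(\bs^j)\chi_{C'_j}(\bt)\big)}.
\]
Then $G\in\Quo$. Expand the $2k$ geometric series, which converge absolutely and uniformly. Writing $|\bn|=\sum_jn_j$, we obtain from Theorem~\ref{thm:kernel} that
\begin{equation}\label{eq:sum}
\int\chi_{-\bc_a}G\,d\bx=\sum_{\bn,\bmm\in\Nset^k}\rho^{|\bn|+|\bmm|}\,[C\bn+C'\bmm=\bc_a]\prod_{j=1}^k[m_j=n_j^2].
\end{equation}
This number is positive if~\eqref{eq:system} has a solution, and zero otherwise.

Write $G=f/g$, where $f,g\in\Per$ and $g$ has no zero. By Lemma~\ref{lem:closure}(a), we have $g\bar g=\int U\,d\by$ and $f\bar g=\int V\,d\by$ for complex regular functions $U,V$ on a common cube $I^{d+d'}$. The real part of a complex regular function is regular, as one sees by multiplying its numerator and denominator by the conjugate of the denominator. Put $R=\operatorname{Re}U$ and $R_a=\operatorname{Re}(\chi_{-\bc_a}V)$. Then $D=|g|^2>0$, and $S_a$ is the real part of~\eqref{eq:sum}, hence equal to it. Since $V$ is one fixed rational function, $R_a$ is computable from $a$.\qed
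\end{proof}

\begin{example}
For the equation $n_1^2-2n_2^2=c$, the construction has $k=2$ and $l=1$, and~\eqref{eq:sum} is an integral over $I^{13}$. For $c=1$ its value is $\rho^2+\rho^{18}+\cdots$, with one term for each of the solutions $(1,0),(3,2),\dots$. For $c=3$ its value is exactly $0$, because there is no solution modulo $8$.
\end{example}

\section{Undecidability of Equivalence}\label{sec:undec}

We now turn the integrals $S_a$ into programs. The integrand $R$ need not be a weight function, since only its integral is known to be positive. We repair this by averaging it over a grid. One further sample will ensure that the globally conditioned program returns a fair coin.

\begin{theorem}[Undecidability with one block]\label{thm:main}
For every rational $\varepsilon\in(0,1)$ there is a regular function $w(\bx,\by)$ with values in $(1-\varepsilon,1)$ for which the following problem is $\Pi^0_1$-complete: given a regular function $p(\bx,\by)$ with values in $(0,1)$, decide whether $\Glob(w,p)$ and $\Loc(w,p)$ are equivalent. The number of variables does not depend on $\varepsilon$, and hardness holds on instances with $\Pr(\Glob(w,p))=1/2$.
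\end{theorem}

\begin{proof}
Membership in $\Pi^0_1$ is Theorem~\ref{thm:upper}(ii). For hardness, take $R$, $D$ and $R_a$ from Theorem~\ref{thm:integral}. Since $D$ is continuous and positive, the Weierstrass approximation theorem gives a polynomial $Q(\bx)$ over $\Qset$ with $1-\varepsilon/2<QD<1$ on $I^d$. For $M\ge1$, let
\[
R^{(M)}(\bx,\by)=M^{-d'}\sum_{\bj\in\{0,\dots,M-1\}^{d'}}R\Big(\bx,\frac{\bj+\by}{M}\Big).
\]
This function is regular, and $\int R^{(M)}\,d\by=D$. It is also a Riemann sum for $D(\bx)$. By uniform continuity of $R$, it converges to $D(\bx)$ uniformly in $(\bx,\by)$ as $M\to\infty$. Fix $M$ such that $1-\varepsilon/2<QR^{(M)}<1$ on $I^{d+d'}$.

Add one coordinate $x_0$ to the variables that are sampled before the block, and define
\[
w=(1-\varepsilon x_0/2)\,Q\,R^{(M)},\qquad
p_a=\frac12+\delta_a\,\frac{(2x_0-1)\,Q\,R_a}{w}.
\]
Then $1-\varepsilon<(1-\varepsilon/2)^2<w<1$, and $w$ does not depend on $a$. The constant $\delta_a$ is the first of $1,\frac12,\frac14,\dots$ for which $0<p_a<1$ on the cube. It exists by compactness and is computable by Tarski's theorem. We have
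\[
\int w\,d\by=(1-\varepsilon x_0/2)\,QD,\qquad
\int w\,(p_a-\tfrac12)\,d\by=\delta_a(2x_0-1)\,Q\int R_a\,d\by .
\]
Substitute these into~\eqref{eq:two}. As $\int_0^1(2x_0-1)\,dx_0=0$, we obtain
\[
\Pr(\Glob(w,p_a))=\frac12,\qquad
\Pr(\Loc(w,p_a))=\frac12+\delta_aS_a\int_0^1\frac{2x_0-1}{1-\varepsilon x_0/2}\,dx_0 .
\]
The last integral is positive, as one sees by pairing $x_0$ with $1-x_0$. So the programs are equivalent exactly when $S_a=0$, that is, when $a\notin H$. The map $a\mapsto p_a$ is therefore a many-one reduction from the complement of $H$.\qed
\end{proof}

\smallskip\noindent\emph{Programs without arithmetic.} The programs above use arithmetic only in their two \kw{flip} predicates. Each of these can be replaced by a conditioning block that only compares samples. The construction is that of Mossel and Peres~\cite{MP}, and we include a proof for completeness.

\begin{lemma}[Proof in Appendix~\ref{app:coin}]\label{lem:coin}
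Given a regular function $r\colon I^d\to(0,1)$, one can compute a statement $\kw{infer}\{\mathbf u:=\kw{sample}(I^N);\kw{observe}(\phi)\}$ and a predicate $\phi'$, where $\phi$ and $\phi'$ are Boolean combinations of comparisons between the variables $\bx,\mathbf u$, with the following property. From every $\bx\in I^d$, the observation succeeds with positive probability, and $\phi'$ holds after the block with probability $r(\bx)$.
\end{lemma}

\begin{theorem}[Undecidability without arithmetic]\label{thm:comparison}
It is $\Pi^0_1$-complete to decide whether a well-formed comparison program of depth $2$ is equivalent to the fair coin $u:=\kw{sample}(I);\ v:=\kw{sample}(I);\ \kw{return}(u<v)$.
\end{theorem}

\begin{proof}
In $\Loc(w,p_a)$, replace $\kw{flip}(w)$ and $\kw{flip}(p_a)$ using Lemma~\ref{lem:coin}, with fresh variables each time. The result is a well-formed comparison program of depth $2$ with the same output probability. By the proof of Theorem~\ref{thm:main}, this probability is $1/2$ exactly when $a\notin H$. Membership in $\Pi^0_1$ is Theorem~\ref{thm:upper}(ii).\qed
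\end{proof}

\smallskip\noindent\emph{Consequences for proof rules.} The restarting forms in Theorem~\ref{thm:main} have polynomial guards and bounded variables, and they restart $j$ or more times with probability at most $\varepsilon^j$. Such conditions are favorable for the martingale methods of~\cite{CGNZ24,CGNZ25}. The following limits hold nevertheless.

\begin{corollary}\label{cor:main}
The following hold for the program pairs of Theorem~\ref{thm:main}, and also for those of Theorem~\ref{thm:comparison}.
\begin{enumerate}
\item[(i)] No sound proof system with a recursively enumerable set of theorems proves all true equivalences.
\item[(ii)] There is no computable $b\colon\Nset\to\Nset$ such that every non-equivalent pair of size $s$ satisfies $|\Pr(P^1)-\Pr(P^2)|\ge2^{-b(s)}$.
\item[(iii)] Consider a sound refutation algorithm that takes a parameter in $\Nset$, such as a template degree, and always halts. There is no computable $b$ such that it refutes every non-equivalent pair of size $s$ with some parameter at most $b(s)$.
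\end{enumerate}
\end{corollary}

\begin{proof}
The failure of any of these statements would make equivalence decidable. In~(i), search for a proof and a refutation in parallel, using Theorem~\ref{thm:upper}(ii). In~(ii), compute both probabilities to within $2^{-b(s)}/5$. In~(iii), try all parameters up to $b(s)$.\qed
\end{proof}

\smallskip\noindent\emph{Limitations.} Our results concern exact equivalence under the real-number semantics. By Theorem~\ref{thm:upper}(ii), they do not prevent estimating the distance between two programs to a given precision. The hard instances come from a universal Diophantine equation, and we have not tried to make them small. We do not settle depth~$0$, for which we only give the reduction to equality of periods.

\section{Conclusion}\label{sec:conclusion}

We proved that one nested conditioning block makes equivalence of loop-free polynomial PPs undecidable, and that two levels of blocks suffice when programs can only compare samples. In terms of restarting, there is no algorithm that decides whether a rejected run may keep some of its samples without changing the output distribution. Both results follow from a fact about integrals: dividing one period function by another and integrating once more gives constants with an undecidable zero test. It would be interesting to know how few samples inside the block are needed for this. Another question is whether equivalence is already undecidable for loop-free programs with $\exp$ and $\log$ and no conditioning.

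\newpage
\appendix
\begin{center}\Large Technical Appendix\end{center}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\noindent\emph{Part (i).} Call a set of states \emph{semialgebraic} if its valuations are described by a Boolean combination of polynomial inequalities over $\Qset$. It may or may not contain $\bot$. For such a set $X$, let $\mathit{Pre}_S(X)=\{\sigma\mid\sem{S}(\sigma)(X)>0\}$. We show by induction on $S$ that this set is semialgebraic and computable. It contains $\bot$ exactly when $X$ does, so we only consider valuations.

The claim is immediate for \kw{skip}, assignments, observations and branching. For $v:=\kw{sample}(I)$, a valuation $\sigma$ lies in $\mathit{Pre}_S(X)$ exactly when $\{t\in I\mid\sigma[v\leftarrow t]\in X\}$ contains a nonempty open interval. This is a first-order condition, so Tarski's theorem applies. A non-negative function has positive integral exactly when it is positive on a set of positive measure. Hence $\mathit{Pre}_{S_1;S_2}(X)=\mathit{Pre}_{S_1}(\mathit{Pre}_{S_2}(X))$. Finally, $\mathit{Pre}_{\kw{infer}\{S\}}(X)$ equals $\mathit{Pre}_S(X)$ if $\bot\notin X$. If $\bot\in X$, we add the complement of $\mathit{Pre}_S(Y)$, where $Y$ is the set of all states.

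Apply this to the whole program in its enclosing block, taking for $X$ either $\{\bot\}$ or the set of valuations that satisfy the returned predicate. Testing whether the initial valuation belongs to the resulting set answers the two questions.

\smallskip\noindent\emph{Part (ii).} For each output value and each $t\in\Nset$, the probability that the restarting form returns this value within $t$ steps is the volume of a computable semialgebraic subset of $I^t$. The boundary of such a set has measure zero. Its volume is therefore the limit, as a grid is refined, of the total volume of the grid cubes that it contains. These cubes can be found by Tarski's theorem. We can thus enumerate rational lower bounds converging to $\Pr(P)$. By almost-sure termination, the same is true of $1-\Pr(P)$. Once two such bounds add up to at least $1-\eta$, they determine $\Pr(P)$ to within $\eta$. If two programs are not equivalent, sufficiently precise approximations reveal it.

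\smallskip\noindent\emph{Part (iii).} Assign one coordinate of a cube to each sampling instruction of $P$. A point of the cube then determines a path through the program, on which each instruction is executed at most once. For $\beta\in\{0,1\}$, let $W_\beta(P)$ be the mass of output $\beta$ before the final normalization. It is the integral over the cube of the following function. The function is $0$ unless the path passes all its observations, returns $\beta$, and enters every block on it at a valuation where the body of the block has positive mass. Otherwise it is the product of the reciprocals of these masses.

At depth $0$, this function is the indicator of a semialgebraic set, so $W_\beta(P)$ is a period. Now let $P$ be a comparison program of depth at most $1$. The values of the variables on entry to a block cut $I$ into intervals, of lengths $g_0,\dots,g_r$ say. Any given ordering of the fresh samples among these values has probability $\prod_jg_j^{k_j}/k_j!$, where $k_j$ is the number of samples placed in the $j$-th interval. The ordering determines whether the observations of the block succeed. Hence, for each ordering of the entry values, the mass of the body is a computable polynomial over $\Qset$ in those values. The integrand is thus non-negative and piecewise rational on polyhedra, and its integral is at most $1$. Again $W_\beta(P)$ is a period with a computable representation.

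In both cases, $P^1$ and $P^2$ are equivalent exactly when $W_1(P^1)\,W_0(P^2)=W_0(P^1)\,W_1(P^2)$, which is an equality of periods.\qed

\section{Proof of Lemma~\ref{lem:jacobi}}\label{app:jacobi}

First let $0<\lambda<1$, so that $\lambda$ is the square of the classical modulus. Write $K=K(\lambda)$, and let $\tilde q=\exp(-\pi K(1-\lambda)/K)$ be the nome. We use three classical facts.
\begin{enumerate}
\item[(J1)] Let $c_j=\binom{2j}{j}^216^{-j}$, $b_0=2\ln2$ and $b_{j+1}=b_j-\frac{2}{(2j+1)(2j+2)}$. Then \cite[19.5.1, 19.12.1, 19.12.3]{DLMF}
\[
K(\lambda)=\frac\pi2\sum_{j\ge0}c_j\lambda^j,\qquad
K(1-\lambda)=\sum_{j\ge0}c_j\lambda^j\big(b_j-\tfrac12\ln\lambda\big).
\]
\item[(J2)] Jacobi's function $\Theta(u)=\theta(e^{i\pi u/K},\tilde q)$ is positive for real $u$, and $\Theta(0)^2=\frac2\pi\sqrt{1-\lambda}\,K$ \cite[\S20.5, \S22.2]{DLMF}.
\item[(J3)] For real $u$ we have $\Theta'(u)/\Theta(u)=\int_0^u\operatorname{dn}^2t\,dt-uE_0(\lambda)/K$, where $\operatorname{dn}$ is the function determined by $\operatorname{dn}F(\lambda,\varphi)=\Delta(\lambda,\varphi)$ \cite[\S\S22.73--22.731]{WW}.
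\end{enumerate}
The numbers $2\int_0^1v^{2j}(1+v)^{-1}dv$ satisfy the initial condition and the recurrence in~(J1), so they equal $b_j$. Hence
\[
K(1-\lambda)=\frac4\pi\int_0^1\frac{K(\lambda v^2)}{1+v}\,dv-\frac{K}{\pi}\ln\lambda .
\]
Since $4\int_0^1(1+v)^{-1}dv=\ln16$, it follows that
\[
\ln\tilde q=\ln\lambda-\frac4K\int_0^1\frac{K(\lambda v^2)}{1+v}\,dv=\ln\frac\lambda{16}+h_1 .
\]
Thus $\tilde q=q$. Put $u=F(\lambda,\varphi)$. Then $z=e^{i\pi u/K}$, $du=d\varphi/\Delta(\lambda,\varphi)$ and $\int_0^u\operatorname{dn}^2t\,dt=E(\lambda,\varphi)$. Integrating~(J3) gives $\ln(\Theta(u)/\Theta(0))=h_3$, and~(J2) gives $\Theta(0)=\sqrt{h_4}$. This proves~\eqref{eq:jacobi} for $0<\lambda<1$.

Now let $\lambda$ be complex. The functions $F,E,K,E_0$ are holomorphic in $|\lambda|<1$ and jointly continuous in $(\lambda,\varphi)$. At $\lambda=0$ we have $F=E=\varphi$ and $K=E_0=\pi/2$, so $h_1=h_2=h_3=0$ and $h_4=1$. By compactness of $[0,\pi]$, there is a rational $\lambda_0\in(0,1/2)$ such that $K\ne0$ and the four bounds of the lemma hold for all $|\lambda|<2\lambda_0$ and all $\varphi\in[0,\pi]$. On this disc $|q|<1/2$ and $z\neq0$. So, for fixed $\varphi$, both sides of~\eqref{eq:jacobi} are holomorphic in $\lambda$. They agree on $(0,2\lambda_0)$, and therefore on the whole disc.\qed

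\section{Proof of Lemma~\ref{lem:coin}}\label{app:coin}

Write $r=f/(f+g)$, where $f$ and $g$ are polynomials over $\Qset$ that are positive on $I^d$. Let $L\ge1$ be at least their degrees. For $\bj\in\{0,\dots,L\}^d$, obtain rational numbers $f_{\bj}$ and $g_{\bj}$ from $f$ and $g$ by replacing each monomial $\prod_kx_k^{\alpha_k}$ by $\prod_k\binom{j_k}{\alpha_k}/\binom{L}{\alpha_k}$.

Let $J_1,\dots,J_d$ be independent, where $J_k$ is binomial with parameters $L$ and $x_k$. Since $\mathbb{E}\binom{J_k}{\alpha}=\binom{L}{\alpha}x_k^\alpha$, we have
\[
\mathbb{E}[f_{\bJ}]=f(\bx),\qquad\mathbb{E}[g_{\bJ}]=g(\bx).
\]
For fixed $\alpha$, the difference $\binom{j}{\alpha}/\binom{L}{\alpha}-(j/L)^\alpha$ tends to $0$ as $L\to\infty$, uniformly in $0\le j\le L$. Hence $f_{\bj}-f(\bj/L)$ and $g_{\bj}-g(\bj/L)$ tend to $0$ uniformly in $\bj$. We can therefore find, by search, an $L$ for which all $f_{\bj}$ and $g_{\bj}$ are positive. After multiplying $f$ and $g$ by a common positive integer, these numbers are integers. Choose $T$ such that $f_{\bj}+g_{\bj}\le2^T$ for all $\bj$.

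The block draws $N=dL+2T$ samples. For each $k$, it uses $L$ of them to determine $J_k$ as the number that lie below $x_k$. It compares the remaining samples in pairs to obtain $T$ fair bits, which represent a uniform integer $U\in\{0,\dots,2^T-1\}$. Let $\phi$ be the condition $U<f_{\bJ}+g_{\bJ}$, and let $\phi'$ be the condition $U<f_{\bJ}$. Both depend only on the outcomes of these $dL+T$ comparisons. They can therefore be written as Boolean combinations of the comparisons, and the program never computes $\bJ$ or $U$. Before conditioning, $\phi$ has probability $2^{-T}(f(\bx)+g(\bx))>0$. The predicate $\phi'$ implies $\phi$ and has probability $2^{-T}f(\bx)$. After conditioning, $\phi'$ thus holds with probability $r(\bx)$.\qed

\end{document}
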